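# Joint Tail Risk in Dynamic Vine Copula Simulation with Markov and GARCH Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Vine-based market simulators draw innovations from a history-dependent copula and pass each coordinate through its own serial filter. We ask whether the tail dependence of the copula reaches the simulated returns. For Student-$t$ and Clayton Markov filters and for GARCH and GJR filters, we determine the joint tail law of the filter scales under every stationary copula process, with no Markov, mixing or ergodicity assumption. Two scales are tail dependent if and only if a series of conditional squared Hellinger distances converges with positive probability under a tilted law. We also find, in any dimension, the exact exponent of the largest joint crash probability attainable with copulas from a given set. It follows that the neural Student-$t$ D-vine simulator of Gelissen and Yuan (2026) has tail-independent stationary returns, whichever network drives it. Copula dynamics can also create tail dependence. With matching Gaussian GARCH margins, the corrected DCC model has tail-dependent volatilities beyond an explicit threshold, whereas the original DCC model never does.

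## 1 Introduction

Student-$t$ pair copulas are popular in portfolio models because they allow assets to crash together. In a dynamic model, however, the copula links one-period innovations (Patton 2006). Returns are obtained only after each innovation sequence has passed through a marginal time-series model.

The simulator of Gelissen and Yuan (2026, Section 4.3) makes this distinction especially clear. A Student-$t$ D-vine joins the assets, a neural network updates its correlations, and a Student-$t$ Markov copula joins the successive values of each asset. Every pair copula in this construction is tail dependent, and the network can raise correlations during a crisis. It is natural to expect tail-dependent output.

In this paper, we show that this expectation is false, and we characterise the copula dynamics for which tail dependence survives. A stationary extreme of probability $u$ is built up over a number of periods of order $\log(1/u)$. A second asset keeps pace only if it receives almost the same multiplicative shock in almost all of them. Feedback cannot correct the discrepancies: along such an excursion, the ratio of the accumulated shocks is a positive martingale and cannot revert to a mean.

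### 1.1 Related work

Gelissen and Yuan (2026) bound the effect of pair-copula parameter errors on return laws and investment values. They check the joint tails of their generator empirically at the 5% level. Manner and Segers (2011) study the tails of elliptical copulas with random correlation. Their results concern the innovations, whereas ours concern the filtered series.

The marginal tails of stochastic recursions are described by Kesten (1973) and Goldie (1991), and by Roitershtein (2007) for scalar recursions with Markov-dependent coefficients. The multiplicative behaviour of the Student-$t$ Markov copula at high levels appears in Drees, Segers and Warchoł (2015).

The closest results concern diagonal recursions with independent and identically distributed coefficients, and hence a constant copula. Mentemeier and Wintenberger (2022) found that the coordinates can be tail independent despite strongly dependent coefficients. Damek (2021) proved that this happens unless the normalised multipliers coincide almost surely. For two coordinates or two blocks, Damek and Mentemeier (2025) obtain precise joint tail asymptotics, including a logarithmic factor, under mixed-moment and interior-maximiser conditions. These papers allow more general additive terms than we do. They do not cover copulas that respond to the past.

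Like these authors, we use exponential tilting and mixed moments of the multipliers. We combine them with a size-biasing identity in the spirit of Lyons, Pemantle and Peres (1995), and with the singularity criterion of Kakutani (1948) in the predictable form of Kabanov, Liptser and Shiryaev (1977).

### 1.2 Results and contributions

To our knowledge, the following are the first results of their kind for an arbitrary history-dependent copula.

- Theorem 3.1 proves that the joint tail law always exists and expresses it through an almost sure limit. Theorem 3.2 gives a necessary and sufficient condition for tail dependence. For constant copulas in GARCH models, it reduces to Damek's condition.
- Theorem 3.3 identifies the exact exponent of the worst joint crash probability over all rules that select copulas from a given set. It applies to any number of assets and needs no mixed-moment or interior-maximiser condition.
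- Corollaries 3.4 and 3.5 show that no vine with compact parameter domains transmits its tail dependence or affects extreme stationary portfolio CVaR to first order. If the multiplier laws of two filters differ, no dynamic copula at all produces tail dependence.
- Theorem 3.6 separates the DCC model of Engle (2002) from the corrected DCC model of Aielli (2013). It shows that the constant-copula criterion does not extend period by period: tail dependence can occur although the multipliers never coincide.

**Organisation of the paper.** Section 2 introduces the models and the tilted laws. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Problem formulation

### 2.1 Dependence rules and serial filters

Let $\Omega=\mathsf S^{\mathbb Z}$ for a Polish space $\mathsf S$, let $\mathcal F_t$ be generated by the coordinates up to date $t$, and let $\mathbb P$ be shift invariant. A *stationary process* consists of the shifts of one $\mathcal F_0$-measurable variable.

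The innovations $V_t\in(0,1)^d$ form a stationary process whose conditional law given $\mathcal F_{t-1}$ is a copula $C_t$. We call $(C_t)$ the *dependence rule*. It may depend on the entire past and on latent variables. Each asset $i$ has a stationary scale process $Y_{i,t}$ driven by its own innovations.

**Assumption 2.1.** There is $b>0$ such that the following conditions hold for every asset $i$.

1. We have $Y_{i,t}\ge1$ and
$$|Y_{i,t}-A_{i,t}Y_{i,t-1}|\le b,\qquad A_{i,t}=g_i(\widetilde V_{i,t}).\tag{1}$$
Here $g_i$ is a fixed Borel function, and $\widetilde V_{i,t}$ equals $V_{i,t}$ or $1-V_{i,t}$ according to an $\mathcal F_{t-1}$-measurable choice.
2. The variable $A_{i,t}$ is almost surely positive, unbounded and atomless. For some $\alpha_i>0$ we have $\mathbb EA_{i,t}^{\alpha_i}=1$, and some moment of higher order is finite.

Thus $A_{i,t}$ is independent of $\mathcal F_{t-1}$ for each $i$, although the vector $(A_{1,t},\dots,A_{d,t})$ need not be.

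**Example 2.2.** The following filters, with output $X_t$, satisfy Assumption 2.1. We omit the asset index. Different assets may use different filters.

(a) *Student-$t$ Markov copula*, with $\nu>0$ and $|\phi|<1$. Let $T_\nu$ be the Student distribution function, $z_t=T_{\nu+1}^{-1}(V_t)$ and $s=\sqrt{(1-\phi^2)/(\nu+1)}$. Then $X_t\sim T_\nu$ and
$$X_t=\phi X_{t-1}+s\sqrt{\nu+X_{t-1}^2}\,z_t.$$
We take $Y_t=\sqrt{1+X_t^2/\nu}$, $A_t=|\phi+s\operatorname{sgn}(X_{t-1})z_t|$ and $\alpha=\nu$.

(b) *GARCH(1,1) and GJR–GARCH*. Let $z_t$ be the normal, Student or skewed Student quantile of $V_t$, and let
$$X_t=\sigma_tz_t,\qquad \sigma_{t+1}^2=\omega+A_t\sigma_t^2,\qquad A_t=\beta+(a_+\mathbf 1_{\{z_t\ge0\}}+a_-\mathbf 1_{\{z_t<0\}})z_t^2.$$
Here $\omega,a_\pm>0$, $\beta\ge0$ and $\mathbb E\log A_t<0$. We take $Y_t=\sigma_{t+1}^2/\omega$.

(c) *Clayton Markov copula*, with $\theta>0$. Here $X_t$ is uniform, and $Y_t=X_t^{-\theta}$ satisfies $Y_t=1+A_tY_{t-1}$, with $A_t=V_t^{-\theta/(1+\theta)}-1$ and $\alpha=1/\theta$.

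*Proof.* See Appendix A.1. ∎

Filter (a) is conditional inversion of the Student-$t$ copula, which is how we read the serial step in Algorithm 1 of Gelissen and Yuan (2026). Filter (b) belongs to their set of marginal models.

We normalise the scales and multipliers by
$$W_{i,t}=Y_{i,t}^{\alpha_i},\qquad R_{i,t}=A_{i,t}^{\alpha_i},\qquad r_i=g_i^{\alpha_i}.$$
Let $U_{i,t}=F_i(X_{i,t})$, where $F_i$ is the stationary distribution function of $X_{i,t}$. Any increasing transform of $U_{i,t}$ may serve as the return. The next lemma relates crashes to large scales.

**Lemma 2.3.** For the filters of Example 2.2, there is $K<\infty$ such that
$$U_{i,t}\ge\frac1{KW_{i,t}},\qquad\text{and}\qquad U_{i,t}\le\frac K{W_{i,t-1}}\ \text{ on }\{V_{i,t}\le1/K\}.$$
For filters (a) and (b), the first inequality also holds for $1-U_{i,t}$.

*Proof.* See Appendix A.1. ∎

### 2.2 Tilted laws

The product $L_{i,n}=R_{i,1}\cdots R_{i,n}$ is a positive martingale with $L_{i,0}=1$. Kolmogorov's extension theorem gives a probability $\mathbb Q_i$ with density $L_{i,n}$ on each $\mathcal F_n$, $n\ge0$. We write $\mathbb E_i$ for its expectation.

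Under $\mathbb Q_i$, each $R_{i,t}$ with $t\ge1$ is independent of $\mathcal F_{t-1}$ and has the size-biased law. Hence $\log L_{i,n}$ is a random walk with drift
$$m_i=\mathbb E[R_{i,0}\log R_{i,0}]\in(0,\infty).$$
The law $\mathbb Q_i$ describes an unending crisis in asset $i$, to which the dependence rule keeps responding.

We also use the affine majorant of the scale:
$$\overline Y_{i,t}=b\sum_{k\ge0}A_{i,t}\cdots A_{i,t-k+1},\qquad \overline W_{i,t}=\overline Y_{i,t}^{\alpha_i},\qquad D_{i,t}=\overline W_{i,t}-R_{i,t}\overline W_{i,t-1}>0.\tag{2}$$
For filters (b) and (c), we may take $b=1$, and then $\overline Y=Y$.

**Lemma 2.4.** Under Assumption 2.1, $Y_{i,t}\le\overline Y_{i,t}<\infty$ and $\mathbb ED_{i,0}<\infty$. The limits
$$M_{ij}=\lim_{n}\frac{L_{j,n}}{L_{i,n}},\qquad \Theta_{ij}=\lim_n\frac{W_{j,n}}{W_{i,n}},\qquad \vartheta_i=\lim_n\frac{W_{i,n}}{\overline W_{i,n}}$$
exist and are finite $\mathbb Q_i$-almost surely. Moreover, $\vartheta_i>0$ and $\{\Theta_{ij}>0\}=\{M_{ij}>0\}$, $\mathbb Q_i$-almost surely.

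*Proof.* See Appendix A.1. ∎

## 3 Tail dependence under dynamic copulas

### 3.1 From the dependence rule to the joint tail law

Write $\mathbf W_t=(W_{1,t},\dots,W_{d,t})$ and $\Theta_i=(\Theta_{i1},\dots,\Theta_{id})$.

**Theorem 3.1.** Under Assumption 2.1, for every $i$ and every bounded continuous function $f$,
$$\lim_{x\to\infty}x\,\mathbb E\!\left[f\!\left(\frac{\mathbf W_0}{W_{i,0}}\right)\mathbf 1_{\{W_{i,0}>x\}}\right]=\frac{\mathbb E_i[D_{i,0}\vartheta_if(\Theta_i)]}{m_i}.\tag{3}$$
In particular, $\mathbb P(W_{i,0}>x)\sim c_i/x$ with $c_i=\mathbb E_i[D_{i,0}\vartheta_i]/m_i\in(0,\infty)$, and $\mathbf W_0$ is multivariate regularly varying. The tail-dependence coefficient of two scales exists and equals
$$\lambda_{ij}:=\lim_{x\to\infty}x\,\mathbb P(W_{i,0}>c_ix,\ W_{j,0}>c_jx)=\frac1{m_i}\mathbb E_i\!\left[D_{i,0}\vartheta_i\min\left\{\frac1{c_i},\frac{\Theta_{ij}}{c_j}\right\}\right].\tag{4}$$

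*Proof.* See Appendix A.2. ∎

The coefficient $\lambda_{ij}$ refers to absolute values for filter (a), to volatilities for filter (b), and to lower tails for filter (c). In each case, Lemma 2.3 shows that $\lambda_{ij}=0$ implies $\mathbb P(U_{i,0}\le u,\,U_{j,0}\le u)=o(u)$.

We measure the one-period discrepancy between two assets by
$$h_{ij,t}=\tfrac12\,\mathbb E\Big[\big(\sqrt{R_{i,t}}-\sqrt{R_{j,t}}\big)^2\,\Big|\,\mathcal F_{t-1}\Big].$$
This is an integral against the current copula $C_t$.

**Theorem 3.2.** Under Assumption 2.1,
$$\lambda_{ij}>0\quad\Longleftrightarrow\quad\mathbb Q_i\Big(\sum_{t\ge1}h_{ij,t}<\infty\Big)>0.\tag{5}$$

*Proof.* See Appendix A.2. ∎

The tail-dependence coefficients of $C_t$ do not appear in this criterion. What matters is whether the two multipliers become identical at a summable rate during a crisis.

### 3.2 Worst-case joint crash probabilities

We now fix filters from Example 2.2 and optimise over the rule. Let $\mathcal C$ be a nonempty set of copulas, closed under the reflection $v_i\mapsto1-v_i$ of every coordinate that carries filter (a). Student-$t$ vines with constraints $|\rho_e|\le\rho_*$ have this property. For a nonempty set $I$ of assets, define
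$$p_I(u)=\sup\mathbb P(U_{i,0}\le u\text{ for all }i\in I),$$
where the supremum is over stationary models with these filters and with $C_t\in\mathcal C$.

For $\xi\in[0,\infty)^I$ and $J\subset I$, set
$$\Psi_J(\xi)=\sup_{C\in\mathcal C}\int\prod_{i\in J}r_i(v_i)^{\xi_i}\,C(dv).$$
For an ordering $\pi$ of $I$, let $\mathcal J_\pi$ be the family of its nonempty initial segments. Define
$$\kappa_\pi=\sup\Big\{\sum_{i\in I}\xi_i:\ \Psi_J(\xi)\le1\text{ for all }J\in\mathcal J_\pi\Big\},\qquad\kappa=\min_\pi\kappa_\pi.\tag{6}$$
The ordering records the sequence in which the assets enter the crisis.

**Theorem 3.3.** For every $\kappa'<\kappa$ there is $K<\infty$ such that every rule with values in $\mathcal C$ satisfies
$$\mathbb P(W_{i,0}\ge x\text{ for all }i\in I)\le Kx^{-\kappa'},\qquad x\ge1.\tag{7}$$
Hence $p_I(u)=O(u^{\kappa'})$. If at least one member of $\mathcal C$ has a positive density, then
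$$\lim_{u\downarrow0}\frac{\log p_I(u)}{\log u}=\kappa.\tag{8}$$

*Proof.* See Appendix A.2. ∎

*Remark.* The upper bound does not need stationarity. For a simulation started from a bounded set of states under any predictable rule in $\mathcal C$, it holds at every date with one constant.

### 3.3 Consequences for vine simulation and portfolio risk

**Corollary 3.4.** Consider the filters of Example 2.2 and assets $i\ne j$. Suppose that one of the following conditions holds.

1. The copulas $C_t$ lie in a fixed weakly compact set of absolutely continuous copulas.
2. The laws of $R_{i,0}$ and $R_{j,0}$ differ, and the rule is arbitrary.

Then $\lambda_{ij}=0$, and there are $K,\delta>0$, independent of the rule, such that
$$\mathbb P(U_{i,0}\le u,\ U_{j,0}\le u)\le Ku^{1+\delta}.$$
Condition 1 holds for every vine of nondegenerate Student-$t$, Gaussian or Clayton pair copulas with compact parameter domains.

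*Proof.* See Appendix A.2. ∎

In the notation of Gelissen and Yuan (2026), the calibrated correlations satisfy
$$|\operatorname{atanh}\widetilde\rho_{e,t}|\le c^\star(|\operatorname{atanh}\bar\rho_e|+a_e),$$
and the degrees of freedom are fixed. Condition 1 therefore holds for every choice of network weights and inputs.

Removing this bound would not usually help. For filter (a), $\mathbb P(R>x)\sim k_\nu s^{\nu+1}x^{-(\nu+1)/\nu}$ with a constant $k_\nu>0$. Condition 2 thus holds unless the two assets have exactly the same $\nu$ and $|\phi|$.

**Corollary 3.5.** Suppose the filters are of types (a) and (b), and Condition 1 holds. Let the loss $\ell_i$ be a nonincreasing function of $U_{i,0}$ with
$$\mathbb P(\ell_i>x)\sim k_ix^{-q},\qquad\mathbb P(\ell_i<-x)=O(x^{-q}),$$
where $k_i>0$ and $q>1$. For every nonzero $w\in[0,\infty)^d$,
$$\operatorname{CVaR}_{1-p}(w^\top\ell)\sim\frac q{q-1}\Big(\frac1p\sum_ik_iw_i^q\Big)^{1/q},\qquad p\downarrow0.$$

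*Proof.* See Appendix A.2. ∎

This is the same asymptotic value as for independent assets. The statement concerns the stationary law. Given $\mathcal F_{t-1}$, the next returns still have copula $C_t$, so a one-period conditional risk charge does depend on the vine.

*Remark.* The loss of tail dependence can be slow. Take two filters of type (a) with $\phi=0$ and the same $\nu\ge1$. Let $\mathcal C$ consist of the Student copulas with $\nu+1$ degrees of freedom and $|\rho|\le\rho_*<1$. Then $A_i=|N_i|/\chi_{\nu+1}$, with correlated standard normals $N_1,N_2$ and a common independent chi variable.

By symmetry and convexity, the supremum in (6) is attained on the diagonal. The absolute-moment formula of Nabeya (1951) gives $\kappa=2p/\nu$, where $p\in(\nu/2,(\nu+1)/2)$ solves
$$\Gamma\big(\tfrac{p+1}2\big)^2\,\Gamma\big(\tfrac{\nu+1}2-p\big)\,{}_2F_1\big(-\tfrac p2,-\tfrac p2;\tfrac12;\rho_*^2\big)=\pi\,\Gamma\big(\tfrac{\nu+1}2\big).$$
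Thus $1<\kappa<1+1/\nu$. For $\nu=4$ and $\rho_*=0.5$, $\kappa\approx1.11$. Our results are therefore compatible with a good fit at the 5% level.

### 3.4 Dynamic conditional correlation

Consider two filters of type (b) with standard normal innovations and common coefficients $\beta>0$ and $a_+=a_-=a$. Their common index $\alpha$ solves $\mathbb E(\beta+az^2)^\alpha=1$, where $z$ is standard normal. Let $C_t$ be Gaussian with correlation $\rho_t$.

In the DCC and corrected DCC models,
$$\rho_t=\frac{S_{12,t}}{\sqrt{S_{11,t}S_{22,t}}},\qquad S_{t+1}=\bar S+\gamma_1e_te_t^\top+\gamma_2S_t,\tag{9}$$
where $\bar S$ is positive definite, $\gamma_1,\gamma_2>0$ and $\gamma_1+\gamma_2<1$. DCC uses $e_{i,t}=z_{i,t}$, and corrected DCC uses $e_{i,t}=\sqrt{S_{ii,t}}\,z_{i,t}$. Stationary versions exist, since $S_t$ is a Feller chain on $\{S\succeq\bar S\}$ whose trace has bounded mean. The following result applies to each such version.

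**Theorem 3.6.** For any stationary correlation process in this setting, $\lambda_{12}>0$ if and only if $\mathbb Q_1(\sum_{t\ge1}(1-\rho_t^2)<\infty)>0$. In the DCC model, $\lambda_{12}=0$. In the corrected DCC model,
$$\lambda_{12}>0\quad\Longleftrightarrow\quad\chi:=\mathbb E\big[(\beta+az^2)^\alpha\log(\gamma_2+\gamma_1z^2)\big]>0.\tag{10}$$

*Proof.* See Appendix A.2. ∎

Both cases occur. If $(\gamma_1,\gamma_2)=(a,\beta)$, then $\chi=m_1/\alpha>0$. If $\gamma_2$ is fixed and $\gamma_1$ is small, then $\chi<0$. Gaussian conditional copulas can therefore produce stationary tail dependence, while Student-$t$ conditional copulas with compact parameter domains cannot.

## 4 Conclusion

Behind a multiplicative serial filter, stationary tail dependence is decided by the series in (5). The tail dependence of the conditional copula is neither necessary nor sufficient. When the copulas are confined to a given set, formula (6) measures how much joint crash risk any updating rule can produce.

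We have not treated eGARCH or higher-order GARCH filters, autoregressive means, or volatility spillovers. The subpolynomial factor in $p_I(u)$ also remains open.

## Appendix A. Proofs

Constants denoted by $K$ may change from line to line.

### A.1 Proofs for Section 2

**Proof of Example 2.2.** In all three cases, $A_t$ is positive almost surely, atomless and unbounded.

*Student-$t$.* Let $\widetilde V_t=V_t$ if $X_{t-1}\ge0$ and $\widetilde V_t=1-V_t$ otherwise. Put $\tilde z_t=T_{\nu+1}^{-1}(\widetilde V_t)$ and $x_t=X_t/\sqrt\nu$. Then
$$|x_t|=\big|\phi|x_{t-1}|+s\tilde z_tY_{t-1}\big|,\qquad A_t=|\phi+s\tilde z_t|.$$
Since $0\le Y_t-|x_t|\le1$ at every date, (1) holds with $b=2$. The density $k$ of $\phi+s\tilde z_t$ is proportional to $(1-2\phi y+y^2)^{-(\nu+2)/2}$, so $k(1/y)=|y|^{\nu+2}k(y)$. Hence
$$\mathbb EA_t^\nu=\int k(1/y)\,y^{-2}\,dy=1.$$
Positive moments of order below $\nu+1$ are finite.

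*GARCH and GJR.* We have $Y_t=1+A_tY_{t-1}$. The convex function $p\mapsto\mathbb EA_t^p$ equals one and has negative slope at zero. It is finite on an interval $[0,p_*)$, with $p_*\le\infty$, and tends to infinity as $p\uparrow p_*$. It therefore equals one at some $\alpha\in(0,p_*)$.

*Clayton.* With $\alpha=1/\theta$, we have $\mathbb P(A_t>y)=(1+y)^{-1-\alpha}$. Hence
$$\mathbb EA_t^\alpha=(1+\alpha)\int_0^\infty y^\alpha(1+y)^{-2-\alpha}\,dy=1,$$
and positive moments of order below $1+\alpha$ are finite. ∎

**Proof of Lemma 2.3.** For filter (a), $F(-y)=1-F(y)\asymp y^{-\nu}$ as $y\to\infty$. The claims follow from $|X_t|\le\sqrt\nu\,Y_t$ and from $X_t\le-\sqrt\nu\,Y_{t-1}$ on $\{sz_t\le-2\}$.

For filter (b), we have $\min(a_+,a_-)X_t^2\le\omega Y_t$ and $X_t=\sqrt{\omega Y_{t-1}}\,z_t$, with $z_t$ independent of $Y_{t-1}$. Also $\mathbb P(Y_t>y)\asymp y^{-\alpha}$. This is the Kesten–Goldie theorem, and also part of Theorem 3.1, whose proof does not use this lemma. It follows that $F(-y)$ and $1-F(y)$ are both of exact order $y^{-2\alpha}$. The two relations for $X_t$ now give the claims, using $z_t\le-1$ for the second.

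For filter (c), $U_t=1/W_t$, and $Y_t\ge Y_{t-1}$ when $V_t$ is small enough that $A_t\ge1$. ∎

**Proof of Lemma 2.4.**

*The majorant.* Omit the asset index. For $0<p<\alpha$, Jensen's inequality gives $\mathbb EA^p<1$. The $A_t$ are independent, so Minkowski's inequality or subadditivity gives $\mathbb E\overline Y_t^p<\infty$.

Iterating (1) $n$ times leaves the remainder $A_t\cdots A_{t-n+1}Y_{t-n}$. This tends to zero in probability, because the product does and $Y$ is stationary. Hence $Y_t\le\overline Y_t$. Since $\overline Y_t=A_t\overline Y_{t-1}+b$,
$$D_t=\overline Y_t^\alpha-(\overline Y_t-b)^\alpha\le K\,\overline Y_t^{(\alpha-1)_+},$$
which is integrable.

*Convergence.* Work under $\mathbb Q_i$. The ratio $M_n=L_{j,n}/L_{i,n}$ is a positive martingale, so it has a finite limit $M_{ij}$. Put $q=1/\alpha_j$ and $B_k=Y_{j,k}-A_{j,k}Y_{j,k-1}$, so that $|B_k|\le b$. Iteration gives
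$$\Big(\frac{W_{j,n}}{L_{i,n}}\Big)^q=M_n^qY_{j,0}+\sum_{k=1}^nB_kL_{i,k}^{-q}\Big(\frac{M_n}{M_k}\Big)^q.\tag{A.1}$$
The maximal inequality gives $\mathbb Q_i(\sup_{n\ge k}M_n/M_k>k^2)\le k^{-2}$. By the Borel–Cantelli lemma, these suprema are at most $k^2$ for all large $k$. Each of them is finite.

Since $L_{i,k}$ grows exponentially, dominated convergence applies pathwise to the sum in (A.1). Thus $Z_{ij}=\lim_nW_{j,n}/L_{i,n}$ exists, is finite, and vanishes on $\{M_{ij}=0\}$. Taking $j=i$ and $B_k=b$ shows that $\overline W_{i,n}/L_{i,n}$ has a finite positive limit.

*Positivity.* Let $\Sigma_n=\sum_{k\ge1}(A_{i,n+1}\cdots A_{i,n+k})^{-1}$. Under $\mathbb Q_i$, this variable is finite, independent of $\mathcal F_n$, and distributed as $\Sigma_0$. By (1) and $Y_{i,n}\ge1$,
$$Y_{i,n+k}\ge A_{i,n+1}\cdots A_{i,n+k}(1-b\Sigma_n).$$
Hence $\mathbb Q_i(Z_{ii}>0\mid\mathcal F_n)\ge\mathbb Q_i(b\Sigma_0<1)$. The right side is positive, because $\Sigma_0=(1+\Sigma_1)/A_{i,1}$ and $A_{i,1}$ is unbounded and independent of $\Sigma_1$. Lévy's zero–one law gives $Z_{ii}>0$ almost surely. Therefore $\vartheta_i>0$ and $\Theta_{ij}=Z_{ij}/Z_{ii}$.

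The same argument for asset $j$ shows that $N=\{W_{j,n}/L_{j,n}\to0\}$ is $\mathbb Q_j$-null. The limit $M_{ij}$ is the density of the absolutely continuous part of $\mathbb Q_j$ with respect to $\mathbb Q_i$, so $\mathbb E_i[M_{ij}\mathbf 1_N]=0$. On $\{M_{ij}>0\}$ we have $W_{j,n}/L_{j,n}\to Z_{ij}/M_{ij}$. Consequently $Z_{ij}>0$ almost surely on this event. ∎

### A.2 Proofs for Section 3

We use the key renewal theorem on the line (Feller 1971, Section XI.9) in the following form. If $(\mathsf s_n)$ is a nonarithmetic random walk with integrable steps of mean $m>0$, then
$$\lim_{y\to\infty}\mathbb E\sum_{n\ge0}e^{-(\mathsf s_n-y)}\mathbf 1_{\{\mathsf s_n>y\}}=\frac1m.\tag{A.2}$$

**Proof of Theorem 3.1.** We omit the index $i$ from the processes and assume $0\le f\le1$.

*A size-biasing identity.* Iterate $\overline W_t=D_t+R_t\overline W_{t-1}$. The remainder tends to zero in probability as before, so
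$$\overline W_0=\sum_{n\ge0}D_{-n}R_{-n+1}\cdots R_0.$$
Let $(\Phi_t)$ be a nonnegative stationary process. Multiply this identity by $\Phi_0/\overline W_0$, take expectations, and shift the $n$th term forward by $n$ dates. This gives
$$\mathbb E\Phi_0=\sum_{n\ge0}\mathbb E\Big[D_0L_n\frac{\Phi_n}{\overline W_n}\Big]=\mathbb E_i\Big[D_0\sum_{n\ge0}\frac{\Phi_n}{\overline W_n}\Big].$$
The expression under the limit in (3) is therefore $\mathbb E_i[D_0\Gamma_x]$, where
$$\Gamma_x=\sum_{n\ge0}\varphi_n\frac x{W_n}\mathbf 1_{\{W_n>x\}},\qquad\varphi_n=\frac{W_n}{\overline W_n}f\Big(\frac{\mathbf W_n}{W_n}\Big)\in[0,1].$$
By Lemma 2.4, $\varphi_n\to\vartheta_if(\Theta_i)$ almost surely under $\mathbb Q_i$.

*Uniform integrability.* For a $\mathbb Q_i$-almost surely finite stopping time $\tau\ge0$, let
$$H_\tau=\sum_{k\ge0}\min\{1,L_\tau/L_{\tau+k}\}.$$
Under $\mathbb Q_i$, this variable is independent of $\mathcal F_0$ and distributed as $H_0$. Moreover,
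$$\mathbb E_iH_0\le\sum_{k\ge0}\mathbb E_iL_k^{-1/2}=\sum_{k\ge0}\big(\mathbb E\sqrt{R_0}\big)^k<\infty.$$
Thus all the variables $D_0H_\tau$ have the same integrable law.

Let $\tau$ be the first $n\ge0$ with $\overline W_n>x$. Since $W_n\le\overline W_n$ and $\overline W_{\tau+k}\ge\overline W_\tau L_{\tau+k}/L_\tau$, we have $\Gamma_x\le H_\tau$.

*Comparison with a random walk.* Fix $\epsilon\in(0,1)$ and $N\ge1$. For $n\ge N$, put $\widehat W_n=W_NL_n/L_N$, and define
$$\Gamma_x^\pm=(\varphi_N\pm\epsilon)_+\,e^{\pm\epsilon}\sum_{n\ge N}\frac x{\widehat W_n}\mathbf 1_{\{\widehat W_n>e^{\mp\epsilon}x\}}.$$
We have $\Gamma_x^-\le\Gamma_x\le\Gamma_x^+$ on the event
$$\Big\{\max_{0\le n<N}W_n\le x,\quad\sup_{n\ge N}\big|\log(W_n/\widehat W_n)\big|\le\epsilon,\quad\sup_{n\ge N}|\varphi_n-\varphi_N|\le\epsilon\Big\}.$$
Its $\mathbb Q_i$-probability tends to one as $x\to\infty$ and then $N\to\infty$, because $W_n/L_n\to Z_{ii}\in(0,\infty)$.

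Also $\Gamma_x^\pm\le2e^2H_{\tau^\pm}$, where $\tau^\pm$ is the first $n\ge N$ with $\widehat W_n>e^{\mp\epsilon}x$. By uniform integrability, the complement of the event contributes nothing in this double limit to the expectations of $D_0\Gamma_x$ and $D_0\Gamma_x^\pm$.

Finally, (A.2) gives
$$\mathbb E_i[\Gamma_x^\pm\mid\mathcal F_N]\longrightarrow(\varphi_N\pm\epsilon)_+\,e^{\pm2\epsilon}/m_i\qquad(x\to\infty),$$
and these conditional expectations are bounded by $2e^2\mathbb E_iH_0$. Letting $x\to\infty$, $N\to\infty$ and $\epsilon\downarrow0$, in this order, proves (3).

Applying (3) at the levels $yx$, $y\ge1$, identifies the limit law of $(W_{i,0}/x,\mathbf W_0/W_{i,0})$ given $W_{i,0}>x$. Its components are independent. The first is standard Pareto, and the second has the law of $\Theta_i$ under $\mathbb Q_i$ reweighted by $D_{i,0}\vartheta_i$. As this holds for every $i$, $\mathbf W_0$ is regularly varying. Integrating out the Pareto variable gives (4). ∎

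**Proof of Theorem 3.2.** By (4) and Lemma 2.4, $\lambda_{ij}>0$ if and only if $\mathbb Q_i(M_{ij}>0)>0$. What remains is the Kakutani–Kabanov–Liptser–Shiryaev criterion, whose short proof we include.

Write $h_t=h_{ij,t}$ and $M_n=L_{j,n}/L_{i,n}$. Then
$$1-h_t=\mathbb E\big[\sqrt{R_{i,t}R_{j,t}}\mid\mathcal F_{t-1}\big]=\mathbb E_i\big[\sqrt{M_t/M_{t-1}}\mid\mathcal F_{t-1}\big]>0.$$
Thus $N_n=\sqrt{M_n}/\prod_{t=1}^n(1-h_t)$ is a positive $\mathbb Q_i$-martingale and has a finite limit. It follows that $M_{ij}=0$ on $\{\sum h_t=\infty\}$.

Conversely, suppose $\mathbb Q_i(\sum h_t<\infty)>0$. The events $G_k=\{\prod_{t>k}(1-h_t)>0.9\}$ increase with $k$, and one of them has positive probability. By Lévy's zero–one law, there are $k$ and $B\in\mathcal F_k$ with $\mathbb Q_i(B)>0$ and $\mathbb Q_i(G_k\mid B)>1/2$. Since $h$ is predictable,
$$\tau=\inf\Big\{n\ge k:\prod_{k<t\le n+1}(1-h_t)\le0.9\Big\}$$
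is a stopping time.

Given $B$, the martingale $(N_{n\wedge\tau}/N_k)_{n\ge k}$ has mean one and second moment at most $0.9^{-2}$. By Cauchy–Schwarz, its limit is positive with conditional probability at least $0.81$. This event meets $G_k$ in a set of positive probability. On the intersection, $\tau=\infty$ and $M_{ij}>0$. ∎

**Proof of Theorem 3.3.**

*Upper bound.* By Hölder's inequality, each $\Psi_J$ is log-convex. At the vector $\xi^0$ with all entries $1/(2d)$, it also gives
$$\Psi_J(\xi^0)\le\prod_{i\in J}\big(\mathbb E\sqrt{R_{i,0}}\big)^{1/d}<1\qquad(J\neq\varnothing).$$
Mix a nearly optimal vector in (6) with a small weight on $\xi^0$. For each ordering $\pi$, this gives a vector $\xi^\pi$ with $\sum_i\xi_i^\pi\ge\kappa'$ and $\Psi_J(\xi^\pi)\le\theta$ for all $J\in\mathcal J_\pi$. The constant $\theta<1$ can be taken common to all orderings.

Put $\Pi_{i,k}=R_{i,0}\cdots R_{i,-k+1}$. By (2) and $\sum_{k\ge0}(k+1)^{-2}<2$, the inequality $W_{i,0}\ge x$ implies
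$$\Pi_{i,k_i}>x\,\big(2b(k_i+1)^2\big)^{-\alpha_i}\quad\text{for some }k_i\ge0.$$
Fix $(k_i)_{i\in I}$, and let $\pi$ list the assets by decreasing $k_i$. For $0\le t<\max_ik_i$, the products containing date $-t$ are indexed by $\{i:k_i>t\}\in\mathcal J_\pi$. The conditional law of $\widetilde V_{-t}$ belongs to $\mathcal C$, so successive conditioning gives
$$\mathbb E\prod_{i\in I}\Pi_{i,k_i}^{\xi_i^\pi}\le\theta^{\max_ik_i}.$$
Markov's inequality and a union bound now bound the probability in (7) by
$$Kx^{-\kappa'}\sum_{(k_i)}\big(1+\max_ik_i\big)^K\theta^{\max_ik_i}.$$
The series converges, which proves (7). Lemma 2.3 gives $p_I(u)=O(u^{\kappa'})$.

For a simulation started with $Y_{i,0}\le y$, the same argument applies to the bound $Y_{i,t}\le\max(b,y)\sum_{k=0}^tA_{i,t}\cdots A_{i,t-k+1}$. This proves the remark after the theorem.

*A dual problem.* Let $C^*\in\mathcal C$ have a positive density, and fix $\pi$ with $\kappa_\pi=\kappa$. A *phase* consists of:

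- a length $\ell>0$, a set $J\in\mathcal J_\pi$ and a copula $C\in\mathcal C$;
- a probability $\mu$ with bounded density relative to $C$, under which every $\log r_i$, $i\in I$, is bounded.

Its *cost* is $\ell D_{\rm KL}(\mu\|C)$. Its *gain* is the vector with entries $\ell\,\mathbf 1_{\{i\in J\}}\int\log r_i\,d\mu$.

For $y\in\mathbb R^I$, let $v(y)$ be the infimum of the total cost over finite, possibly empty, families of phases with total gain at least $y$ in every coordinate. The function $v$ is nonnegative, positively homogeneous and subadditive, and it vanishes when $y\le0$. It is finite: take $J=I$ and condition $C^*$ on $\{2\le r_i\le K\text{ for all }i\in I\}$ with $K$ large.

By the Hahn–Banach theorem, there is $\xi$ with $\xi^\top y\le v(y)$ for all $y$ and $\xi^\top\mathbf 1=v(\mathbf 1)$. Taking $y\le0$ shows that $\xi\ge0$. For $J\in\mathcal J_\pi$, $C\in\mathcal C$ and large $K$, consider the phase of length one with
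$$\frac{d\mu}{dC}=\frac1\Lambda\prod_{i\in J}r_i^{\xi_i}\;\mathbf 1_{\{\max_{i\in I}|\log r_i|\le K\}},$$
where $\Lambda$ is the normalising constant. If $y$ is its gain, its cost is $\xi^\top y-\log\Lambda$. Since $\xi^\top y\le v(y)$, we obtain $\Lambda\le1$. Letting $K\to\infty$ gives $\Psi_J(\xi)\le1$. Thus $\xi$ is feasible in (6), and
$$v(\mathbf 1)\le\kappa.\tag{A.3}$$

*A schedule of copulas.* Fix $\epsilon>0$. Choose phases $(\ell_p,J_p,C^{(p)},\mu_p)$ with total gain at least $(1+\epsilon)\mathbf 1$ and total cost $c\le(1+\epsilon)v(\mathbf 1)+\epsilon$. Arrange them in time so that the sets $J_p$ increase. Put $m_{i,p}=\int\log r_i\,d\mu_p$, and let $a_0>0$ be a lower bound for all $g_i$, $i\in I$, under all $\mu_p$.

For a large integer $n$, draw the vectors $\widetilde V_t$ independently as follows. Phase $p$ has one opening step with law $C^*$, followed by $k_p=\lfloor n\ell_p\rfloor$ main steps with law $C^{(p)}$. One closing step with law $C^*$ ends the schedule.

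Fix $\delta>0$ with $4\delta\sum_p\ell_p\le\epsilon$. Suppose for a moment that the main steps of phase $p$ have law $\mu_p$. By the strong law of large numbers, there is $K_\delta\ge0$, independent of $n$ and $p$, such that the following hold together with probability at least $1/2$:

- for all $k\le k_p$ and $i\in I$, the first $k$ values of $\log R_{i,t}$ sum to at least $k(m_{i,p}-\delta)-K_\delta$;
- all the $A_{i,t}$, $i\in I$, are at least $a_0$;
- the log-likelihood ratio of the $k_p$ steps relative to $C^{(p)}$ is at most $k_p(D_{\rm KL}(\mu_p\|C^{(p)})+\delta)+K_\delta$.

Under the actual law, this event therefore has probability at least
$$\tfrac12\exp\big\{-k_p\big(D_{\rm KL}(\mu_p\|C^{(p)})+\delta\big)-K_\delta\big\}.$$

By (1), there is $H\ge1$ such that $W_{i,t-1}\ge H$ and $A_{i,t}\ge a_0$ imply $W_{i,t}\ge e^{-\delta}R_{i,t}W_{i,t-1}$. At each opening step, we require $(A_{i,t}-b)_+^{\alpha_i}\ge He^{K_\delta}$ for all $i\in I$. Since $Y_{i,t}\ge(A_{i,t}-b)Y_{i,t-1}$, such a step multiplies each $W_i$ by at least $He^{K_\delta}$. At the closing step, we require $V_{i,t}\le1/K$ for all $i\in I$, with $K$ from Lemma 2.3.

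These opening and closing requirements have conditional probabilities bounded below independently of $n$, because $C^*$ has a positive density. From any initial state, all the requirements thus hold together with probability at least a constant times $e^{-n(c+\epsilon)}$.

*Growth of the scales.* Work on this event, and let $y\ge0$ be the value of $\log W_i$ before phase $p$. We claim that its value after the phase is at least $y+k_p(m_{i,p}-2\delta)$.

If this number is negative, the claim follows from $W_i\ge1$. Otherwise $y+k(m_{i,p}-2\delta)\ge0$ for all $0\le k\le k_p$. Induction on $k$ then shows that, after $k$ main steps,
$$\log W_i\ge y+\log H+K_\delta+\sum_{\text{first }k\text{ steps}}(\log R_{i,t}-\delta)\ge\log H+y+k(m_{i,p}-2\delta)\ge\log H.$$
The last inequality permits the next induction step, and the claim follows.

The phases with $i\in J_p$ form a final segment of the schedule. Summing the claim over them shows that, before the closing step and for large $n$,
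$$\log W_i\ge\sum_{p:\,i\in J_p}k_p(m_{i,p}-2\delta)\ge n.$$
After the closing step, Lemma 2.3 gives $U_i\le Ke^{-n}$ for all $i\in I$.

*A stationary rule.* Repeat the schedule periodically. The position in the schedule and the filter states ($X$ for filter (a), $Y$ otherwise) form a Markov chain. Start the position uniformly and, independently, each filter in its stationary law. These marginal laws are preserved, so the Cesàro averages of the joint laws are tight.

The transition kernel is weakly continuous except where a Student state equals zero. That set is null under every limit point, so every limit point is invariant. This yields a stationary model, and reflection invariance gives $C_t\in\mathcal C$.

The period is $O(n)$, so date zero is a closing step with probability at least a constant times $1/n$. Taking $n=\lceil\log(K/u)\rceil$ gives
$$\limsup_{u\downarrow0}\frac{\log p_I(u)}{\log u}\le c+\epsilon.$$
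Letting $\epsilon\downarrow0$ and using (A.3) and the upper bound proves (8). ∎

**Proof of Corollary 3.4.** Under Condition 1, let $\mathcal C$ be the given set together with all its coordinate reflections. Under Condition 2, let $\mathcal C$ be the set of all copulas. In both cases $\mathcal C$ is weakly compact.

The function
$$h(C)=\tfrac12\int\big(\sqrt{r_i(v_i)}-\sqrt{r_j(v_j)}\big)^2\,C(dv)$$
is weakly continuous on copulas. Indeed, approximating $\sqrt{r_i}$ and $\sqrt{r_j}$ in $L^2(0,1)$ by continuous functions approximates $h$ uniformly.

It is also positive on $\mathcal C$. Under Condition 1, the set $\{r_i(v_i)=r_j(v_j)\}$ is Lebesgue-null, because $R_{i,0}$ is atomless. Under Condition 2, $h(C)=0$ would make the two laws equal.

Hence, for $I=\{i,j\}$, we have $\Psi_I(\frac12,\frac12)=1-\min_{\mathcal C}h<1$. By Cauchy–Schwarz and Assumption 2.1, $\Psi_I(s,s)<\infty$ for some $s>1/2$. Log-convexity then gives $s\in(1/2,1)$ with $\Psi_I(s,s)\le1$. Since $\mathbb ER_{i,0}^s\le1$ and $\mathbb ER_{j,0}^s\le1$, the vector $(s,s)$ is feasible for both orderings. Thus $\kappa\ge2s>1$, and (7) gives both conclusions.

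Finally, the density of a vine from the stated families is pointwise continuous in its parameters. By Scheffé's lemma, a compact parameter set gives a compact set of absolutely continuous copulas. ∎

**Proof of Corollary 3.5.** We use the standard single-large-term argument. For large $x$, the event $|\ell_i|>x$ forces $\min(U_{i,0},1-U_{i,0})\le Kx^{-q}$. By Lemma 2.3, it therefore forces $W_{i,0}\ge x^q/K$. Since $\lambda_{ij}=0$, for every $\epsilon>0$ and $i\ne j$,
$$\mathbb P(|w_i\ell_i|>\epsilon x,\ |w_j\ell_j|>\epsilon x)=o(x^{-q}).$$
Outside these events, at most one term of $w^\top\ell$ exceeds $\epsilon x$ in absolute value. For small $\epsilon$, it follows that
$$\sum_i\mathbb P\big(w_i\ell_i>(1+d\epsilon)x\big)-o(x^{-q})\le\mathbb P(w^\top\ell>x)\le\sum_i\mathbb P\big(w_i\ell_i>(1-d\epsilon)x\big)+o(x^{-q}).$$
Hence $\mathbb P(w^\top\ell>x)\sim x^{-q}\sum_ik_iw_i^q$. Inverting this relation and averaging the quantiles over levels in $(1-p,1)$ gives the result. ∎

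**Proof of Theorem 3.6.**

*The general criterion.* The function $f(y)=(\beta+ay^2)^{\alpha/2}$ is even and nonconstant. Let $f_k$ be its coefficients in the orthonormal Hermite basis. Mehler's formula gives
$$h_{12,t}=\sum_{k\ge2,\ k\text{ even}}f_k^2(1-\rho_t^k).$$
For even $k\ge2$, we have $1-\rho^2\le1-\rho^k\le\frac k2(1-\rho^2)$. Therefore
$$(1-\rho_t^2)\operatorname{Var}f(z)\le h_{12,t}\le\tfrac12(1-\rho_t^2)\,\mathbb Ef'(z)^2,$$
and Theorem 3.2 gives the first assertion.

From now on, work under $\mathbb Q_1$ with the recursion (9). Write
$$z_{1,t}=\eta_{1,t},\qquad z_{2,t}=\rho_t\eta_{1,t}+\sqrt{1-\rho_t^2}\,\eta_{2,t}.$$
For $t\ge1$, the variables $\eta_{1,t}$ and $\eta_{2,t}$ are independent of each other and of $\mathcal F_{t-1}$. The second is standard normal, and the first has density $f^2$ relative to the standard normal law. Put $q_t=S_{11,t}$ and $G_{k,t}=\gamma_2+\gamma_1\eta_{k,t}^2$, so that $\mathbb E_1\log G_{1,t}=\chi$.

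*Absence of tail dependence.* Since $S_t\succeq\bar S$,
$$q_t(1-\rho_t^2)=\min_y\,(1,y)S_t(1,y)^\top\ge\lambda_{\min}(\bar S).$$
It therefore suffices to show that $\sum1/q_t=\infty$ almost surely.

For DCC, $q_{t+1}=\bar S_{11}+\gamma_1\eta_{1,t}^2+\gamma_2q_t$, so $\mathbb E_1[q_t\mid\mathcal F_0]$ is bounded in $t$. Fatou's lemma gives $\liminf q_t<\infty$, and the series diverges.

For corrected DCC, $q_{t+1}=\bar S_{11}+G_{1,t}q_t$. On $\{\sum1/q_t<\infty\}$ we have $q_t\to\infty$, while
$$\log q_{n+1}-\sum_{t=1}^n\log G_{1,t}=\log q_1+\sum_{t=1}^n\log\Big(1+\frac{\bar S_{11}}{G_{1,t}q_t}\Big)$$
converges, since $G_{1,t}\ge\gamma_2$. The random walk $\sum_{t\le n}\log G_{1,t}$ then tends to $+\infty$. This has probability zero when $\chi\le0$.

*Corrected DCC with $\chi>0$.* Put $\mu_t=S_{12,t}/q_t$ and $v_t=\det S_t/q_t^2$. Then
$$1-\rho_t^2=\frac{v_t}{\mu_t^2+v_t},\qquad e_t=\sqrt{q_t}\,\big(\eta_{1,t},\ \mu_t\eta_{1,t}+\sqrt{v_t}\,\eta_{2,t}\big)^\top.$$
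Evaluate both sides of the recursion (9) as quadratic forms at $(-\mu_t,1)$. Using $q_{t+1}\ge G_{1,t}q_t$, we obtain
$$v_{t+1}+(\mu_{t+1}-\mu_t)^2\le\frac{G_{2,t}}{G_{1,t}}v_t+\frac{\|\bar S\|(1+\mu_t^2)}{q_{t+1}}.\tag{A.4}$$

Define
$$\psi_2=1,\qquad\psi_{t+1}=G_{2,t}\psi_t+5\|\bar S\|,\qquad\epsilon_t=\frac{\psi_t}{G_{1,2}\cdots G_{1,t-1}}.$$
Since $\mathbb E_1G_{2,t}=\gamma_1+\gamma_2<1$, the means of $\psi_t$ are bounded. By the Borel–Cantelli lemma, $\psi_t\le t^2$ for all large $t$. Since $\chi>0$, $\epsilon_t$ decays exponentially almost surely. Hence $\Xi=\sum_{t\ge2}\sqrt{\epsilon_t}$ is finite, and it is independent of $\mathcal F_1$. Choose $\delta>0$ with $\mathbb Q_1(\sqrt\delta\,\Xi\le1/4)>0$.

The $\mathcal F_1$-measurable event
$$\{q_2>1/\delta,\quad v_2<\delta,\quad|\mu_2-1|<1/4\}$$
also has positive probability. Indeed, given $\mathcal F_0$, the vector $e_1$ has a positive density on $\mathbb R^2$, and $(q_2,v_2,\mu_2)\to(\infty,0,1)$ along $e_1=(y,y)^\top$ as $y\to\infty$.

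The two events are independent, so their intersection has positive probability. On it, $q_{t+1}\ge\delta^{-1}G_{1,2}\cdots G_{1,t}$. Induction using (A.4) then gives, for all $t\ge2$,
$$v_{t+1}+(\mu_{t+1}-\mu_t)^2\le\delta\epsilon_{t+1},\qquad|\mu_{t+1}-1|\le\tfrac14+\sqrt\delta\,\Xi\le\tfrac12.$$
Consequently $1-\rho_t^2\le4\delta\epsilon_t$, which is summable. The general criterion gives $\lambda_{12}>0$. ∎
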